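# THE UNAVOIDABLE COST OF TEMPORAL RESOLUTION IN OFFLINE LINEAR QUADRATIC VALUE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Temporal Difference (TD) and Monte Carlo estimates of a continuous-time value depend on the sampling interval $h$. We ask how much of this dependence a better algorithm could remove. We consider $d$-dimensional linear quadratic systems started at the origin, with known noise, stationary covariance between $\kappa^{-1}I$ and $\kappa I$, and frequencies at most $\Omega/h$. Let $m=\min\{d,1+\lfloor\Omega/\pi\rfloor\}$, and let $\mu_m$ be the norm of the $m\times m$ Hilbert matrix $(1/(j-l))_{j\ne l}$. For a rank-one reward, as $h\to0$ and then $\kappa\to\infty$, every estimator has worst-case relative error at least $(\mu_m/2\pi-o(1))\,h\ln(1/\gamma)$, however much data it receives. Offline mean-path TD(0) with a free intercept and clipped output achieves this constant for every quadratic reward, given a long enough horizon and enough data and updates. For $d\ge3$, unrestricted frequencies, large $\kappa$, a long horizon and small $h$, the minimax Mean Squared Error (MSE) under a data budget $B$ is of order $h^2+1/(Bh)$.

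## 1 INTRODUCTION

TD learning works with discrete transitions, so applying it to a continuous-time system requires choosing how often to record the state. Anonymous (n.d.) studied this choice for offline mean-path TD(0) on a scalar linear quadratic system. They found a non-trivial optimal interval, and their simulations show a similar trade-off in three dimensions. Their analysis concerns one algorithm. It leaves open whether the error at a coarse resolution is a defect of TD or reflects information missing from the data.

We study this question for the vector system

$$
\begin{cases}dx(t)=Ax(t)\,dt+\sigma\,dW(t),\qquad x(0)=0\in\mathbb R^d,\\[2pt]
V(A)=-\mathbb E\int_0^\infty\gamma^t\,x(t)^\top Qx(t)\,dt,\end{cases}\tag{1}
$$

where only $A$ is unknown. For $d=1$, the sampled process determines $A$, so no information is missing. For $d\ge2$, a system that resonates with the sampling clock can produce exactly the same data as its time reversal. The two can still have different values, because one builds up cost early in each sampling interval and the other builds it up late. We show that the largest such gap is governed by the sharp constant in the finite Hilbert inequality.

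We make four contributions. First, we prove a lower bound for every estimator, with an explicit constant depending on the dimension and the frequency range. Second, we show that TD(0) with a free intercept matches this constant for rank-one rewards and does no worse for other rewards. Third, for $d\ge3$ and unrestricted frequencies, we obtain the minimax trade-off between $h$ and $B$, whose optimum is $h\asymp B^{-1/3}$. Finally, we show that the intercept matters: with the features of Anonymous (n.d.), the worst-case error of the stationary TD fixed point does not vanish as $h\to0$.

## 2 RELATED WORKS

**Temporal discretization.** The closest works are Zhang et al. (2023), on Monte Carlo, and Anonymous (n.d.), on TD. We use their system and sampling protocol. Yao & Zhu (2026) prove an upper bound of order $h+(Bh)^{-1/2}$ on the gain error of a policy iteration method for a fixed linear quadratic system. These results describe particular algorithms. We know of no earlier matching lower bound over all estimators for Equation 1.

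**Continuous-time RL.** Higher-order Bellman equations reduce the discretization error when the coefficients are suitably bounded and smooth (Zhu, 2024; Mou & Zhu, 2024; Mou, 2025). System identification removes it when $h$ is chosen using prior knowledge of the dynamics (Zhou et al., 2025). Our bounds quantify what is lost when the sampling interval is not known to resolve the fastest oscillation.

**Aliasing.** It is classical that sampled data need not identify a drift matrix (Phillips, 1973; Hansen & Sargent, 1983). Zhu et al. (2025) illustrate this for deterministic control by adding a rotation of frequency $2\pi/h$ to $A=-I$. In Equation 1, that change leaves the value unchanged. Our construction instead uses non-normal drifts and the standard time reversal of a stationary diffusion (Anderson, 1982).

**Tools.** The Hilbert matrix belongs to the theory of Hilbert's inequality (Montgomery & Vaughan, 1974), and the monotonicity property we need is due to Preissmann & Lévêque (2013). Splitting a drift into reversible and rotational parts is standard (Hwang et al., 1993). Our stability argument for TD adapts those of Tsitsiklis & Van Roy (1997) and Bhandari et al. (2018).

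## 3 PROBLEM SETTING

### 3.1 CONTINUOUS-TIME STOCHASTIC LINEAR QUADRATIC SYSTEMS

In Equation 1, the parameters $\sigma>0$, $\gamma\in(0,1)$ and $Q\succeq0$, $Q\neq0$, are known. Write $\beta=\ln(1/\gamma)$. A Hurwitz matrix $A$ has a stationary covariance $\Sigma_A$, defined by $A\Sigma_A+\Sigma_AA^\top+\sigma^2I=0$. For $\kappa\ge1$ and $\Omega\in[0,\infty]$, let

$$
\mathcal A=\big\{A\text{ Hurwitz}:\ \kappa^{-1}I\preceq\Sigma_A\preceq\kappa I,\ \ |\operatorname{Im}z|\le\Omega/h\text{ for every eigenvalue }z\text{ of }A\big\}.
$$

The value $\Omega=\pi$ is the Nyquist limit. For $\Omega=\infty$, the class does not depend on $h$. Throughout,

$$m=\min\{d,\ 1+\lfloor\Omega/\pi\rfloor\}.$$

### 3.2 OFFLINE DATASET

We observe $M$ independent trajectories at times $kh$, for $0\le k\le N-1$. Here $N=T/h$ is an integer and $T\ge1$ is the estimation horizon. The budget is $B=MN$, so $Bh=MT$. We write $x_{i,k}$ for the observed states and $r_{i,k}=-h\,x_{i,k}^\top Qx_{i,k}$ for the rewards.

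### 3.3 MEAN-PATH TD(0) WITH A FREE INTERCEPT

Let $\phi(x)=(1,\operatorname{svec}(xx^\top))$, where svec lists the distinct entries of a symmetric matrix, and put $\phi_{i,k}=\phi(x_{i,k})$. Starting from $\theta_0=0$, iterate

$$
\theta_{\ell+1}=\theta_\ell+\frac{\alpha}{M(N-1)}\sum_{i=1}^M\sum_{k=0}^{N-2}\phi_{i,k}\Big(r_{i,k}+(\gamma^h\phi_{i,k+1}-\phi_{i,k})^\top\theta_\ell\Big).\tag{2}
$$

The estimate $\hat V_\ell$ is $\phi(0)^\top\theta_\ell$, clipped to $[-\kappa\operatorname{tr}Q/\beta,\,0]$. Anonymous (n.d.) use the same update with the *tied* features $\operatorname{svec}(xx^\top+\sigma^2I/\beta)$, in which the quadratic part determines the constant term.

### 3.4 OBJECTIVE: WORST-CASE ERROR OF VALUE ESTIMATION

Define

$$
\mathcal E(\hat V)=\sup_{A\in\mathcal A}\frac{\big(\mathbb E_A[(\hat V-V(A))^2]\big)^{1/2}}{|V(A)|},\qquad \mathcal E^*=\inf_{\hat V}\mathcal E(\hat V).
$$

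The infimum is over all estimators. Since $|V|$ is bounded above and below on $\mathcal A$ (Appendix A.1), the minimax MSE has the same order as $(\mathcal E^*)^2$.

Constants may depend on $d,\sigma,\gamma,Q,\Omega,\kappa$ and $T$, unless the order of quantifiers says otherwise. They never depend on $A$, $h$ or $B$.

## 4 THEORETICAL RESULTS

Let $H_m$ be the $m\times m$ matrix with zero diagonal and off-diagonal entries $1/(j-l)$. Let $\Pi$ be the orthogonal projection onto vectors whose coordinates sum to zero. Using the spectral norm, set

$$\mu_m=\|H_m\|,\qquad\mu_m^\circ=\|\Pi H_m\Pi\|.$$

| $m$ | $1$ | $2$ | $3$ | $\to\infty$ |
|---|---|---|---|---|
| $\mu_m$ | $0$ | $1$ | $3/2$ | $\pi$ |
| $\mu_m^\circ$ | $0$ | $0$ | $\sqrt3/2$ | $\pi$ |

### 4.1 A LOWER BOUND FOR EVERY ESTIMATOR

**Theorem 4.1 (Lower Bound).** *Let $\mu=\mu_m$ if $Q$ has rank one, and $\mu=\mu_m^\circ$ otherwise. For every $\varepsilon>0$ there are $\kappa_0,h_0,c>0$ such that, for all $\kappa\ge\kappa_0$, $h\le h_0$, $T\ge1$ and $B$,*

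$$
\mathcal E^*\ \ge\ \max\Big\{\Big(\frac{\mu}{2\pi}-\varepsilon\Big)\beta h,\ \ \frac{c}{\sqrt{Bh}}\Big\}.
$$

The first term comes from two systems whose sampled trajectories have identical laws. More data, longer trajectories and sub-sampling therefore cannot reduce it.

### 4.2 OPTIMALITY OF OFFLINE MEAN-PATH TD(0)

**Theorem 4.2 (Upper Bound).** *For every $\kappa$ there is $T_0$ with the following property. For each $T\ge T_0$ there are $h_1,\alpha_0,C>0$ such that, if $h\le h_1$, $0<\alpha\le\alpha_0h$ and $\ell\ge T\ln B/(\alpha h)$, then*

$$
\mathcal E(\hat V_\ell)\ \le\ \frac{\mu_m}{2\pi}\,\beta h+C\,h^{1+1/(d^2+2)}+\frac{C}{\sqrt{Bh}}.
$$

This holds for every $Q$ and requires no bound on $\|A\|$. Combining the two theorems gives the sharp constant.

**Corollary 4.3 (Sharp Constant).** *Let $Q$ have rank one. Fix $\varepsilon>0$, $\kappa\ge\kappa_0(\varepsilon)$ and $T\ge T_0(\kappa)$, and run TD as in Theorem 4.2. If $h\to0$ and $Bh^3\to\infty$, then*

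$$
\frac{\mu_m}{2\pi}-\varepsilon\ \le\ \liminf\frac{\mathcal E^*}{\beta h}\ \le\ \limsup\frac{\mathcal E(\hat V_\ell)}{\beta h}\ \le\ \frac{\mu_m}{2\pi}.
$$

Thus no algorithm satisfies Theorem 4.2 for all $Q$ and $\kappa$ with a smaller leading constant. As a function of $\Omega$, the constant is a staircase. It is zero below the Nyquist limit and jumps to $1/(2\pi)$ at that limit if $d\ge2$. It jumps to $3/(4\pi)$ at twice the limit if $d\ge3$, and it stops growing when $m=d$.

### 4.3 OPTIMAL TEMPORAL RESOLUTION

**Corollary 4.4 (Minimax Discretization).** *Let $\Omega=\infty$. Suppose that $d\ge3$, or that $d=2$ and $Q$ has rank one. For $\kappa$ large enough and fixed $T\ge T_0(\kappa)$, the minimax MSE is of order*

$$h^2+\frac1{Bh}$$

*for all sufficiently small $h$, and is bounded away from zero for the remaining $h$. For large $B$, its minimum is of order $B^{-2/3}$ and is reached at $h^*\asymp B^{-1/3}$.*

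**Choosing the resolution.** Anonymous (n.d.) suggest tuning $h$ on a small budget and reusing it if it appears stable. Their supporting expansion fixes a scalar system and the number of updates, so Corollary 4.4 does not contradict it. The corollary does limit its extension. Over $\mathcal A$, no fixed $h$ gives vanishing worst-case error, whichever algorithm is used.

### 4.4 THE LOSS AT A FIXED RESOLUTION

When the dimension is unrestricted, the loss can be determined without letting $h\to0$.

**Proposition 4.5.** *Fix $h>0$. If two Hurwitz drifts $A,A'$ give the same law to $(x(kh))_{k\ge0}$, then $V(A)/V(A')\le\gamma^{-h}$. The supremum of this ratio over all dimensions and all such pairs equals $\gamma^{-h}$, even for $Q=I$.*

### 4.5 THE ROLE OF THE INTERCEPT

The tied features represent the continuous-time value function exactly. They need not represent the value function of the sampled chain, which is what TD learns.

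**Proposition 4.6.** *There are $\kappa$, a reward $Q$ and two-dimensional drifts $A_h\in\mathcal A$, with $\Omega=\pi$, for which the following holds. The population TD(0) fixed point under the stationary distribution, computed with tied features, has an error at $x=0$ that stays bounded away from zero as $h\to0$.*

### 4.6 COMPARISON WITH MONTE CARLO

For a fixed diagonalizable system and a horizon of order $\ln B$, Zhang et al. (2023) obtain a Monte Carlo MSE of order $h^4+T/(Bh)$. This gives $B^{-4/5}$ up to logarithms. Theorem 4.1 holds for every horizon, so neither that rate nor any faster one is uniform over the classes in Corollary 4.4.

## 5 A WORKED EXAMPLE

Take $d=2$ and

$$
Q=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad J=\pi\begin{pmatrix}-1&1\\-2&1\end{pmatrix},\qquad A_h=-I+J/h.\tag{3}
$$

Since $J^2=-\pi^2I$, we have $e^{Js}=\cos(\pi s)I+\sin(\pi s)J/\pi$. As $h\to0$, the stationary covariance tends to

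$$\Sigma_0=\frac{\sigma^2}{4}\begin{pmatrix}3&3\\3&6\end{pmatrix},$$

whose condition number is below $7$. The expected cost grows at rate $\sigma^2e^{-2t}p(t/h)$, where

$$p(s)=1-\sin2\pi s+\sin^2\pi s.$$

On $[0,1]$, this profile has its centre of mass at $\frac12+\frac1{3\pi}$. By Lemma A.3, the time-reversed system gives identical data and, in the limit, the mirrored profile. Every estimator therefore has relative error at least $\beta h/(3\pi)-o(h)$ on one of the two systems. This well-conditioned pair already gives two thirds of the sharp two-dimensional constant.

## 6 LIMITATIONS AND FUTURE WORK

Our lower bounds are worst-case statements about uniform grids. The aliased systems depend on $h$ and oscillate at or above the Nyquist frequency, and a fixed system can admit faster rates. For rewards of rank at least two, we only place the constant between $\mu_m^\circ/2\pi$ and $\mu_m/2\pi$, although this gap vanishes as $m\to\infty$. The statistical term is sharp in order only. Theorem 4.2 needs a long enough horizon and at least order $h^{-2}\ln B$ updates, and we have not optimized either requirement. We report no simulations.

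## 7 CONCLUSION

For multidimensional linear quadratic systems whose frequencies reach the Nyquist limit, sampling can destroy information about the value. For rank-one rewards and large $\kappa$, the first-order size of this loss is given by the norm of a finite Hilbert matrix. TD(0) with a free intercept attains that limit under the conditions of Theorem 4.2. Improving the worst-case constant requires more prior knowledge or a different sampling scheme.

## A APPENDIX

### A.1 VALUE FORMULAS AND UNIFORM BOUNDS

The covariance of $x(t)$ is

$$\Gamma(t)=\sigma^2\int_0^te^{As}e^{A^\top s}ds=\Sigma_A-e^{At}\Sigma_Ae^{A^\top t}.$$

Hence the expected cost $\operatorname{tr}(Q\Gamma(t))$ has derivative $\rho(t)=\sigma^2\|Q^{1/2}e^{At}\|_F^2\ge0$. Let $V_h=-h\sum_{k\ge0}\gamma^{kh}\operatorname{tr}(Q\Gamma(kh))$ be the value of the sampled chain. Fubini's theorem gives

$$
V=-\frac1\beta\int_0^\infty e^{-\beta t}\rho(t)\,dt,\qquad
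V_h=-\frac{h}{e^{\beta h}-1}\int_0^\infty e^{-\beta h\lfloor t/h\rfloor}\rho(t)\,dt.\tag{4}
$$

For $A\in\mathcal A$ and $\Sigma=\Sigma_A$, the Lyapunov equation says that

$$
\Sigma^{-1/2}A\Sigma^{1/2}=S-D,\qquad S^\top=-S,\qquad D=\tfrac{\sigma^2}2\Sigma^{-1}.\tag{5}
$$

Differentiating $|e^{(S-D)t}u|^2$ shows that the singular values of $e^{(S-D)t}$ lie in $[e^{-\sigma^2\kappa t/2},1]$. Those of $e^{At}$ therefore lie in $[\kappa^{-1}e^{-\sigma^2\kappa t/2},\kappa]$. Uniformly over $\mathcal A$, it follows that

$$
\|e^{At}\|\le\kappa,\qquad\Gamma(t)\preceq C\min(t,1)I,\qquad\Gamma(t)\succeq cI\ \ (t\ge1),\qquad c\le|V|\le\frac{\kappa\operatorname{tr}Q}{\beta}.\tag{6}
$$

### A.2 THE HILBERT MATRIX

Let $\psi(s)=s-\lfloor s\rfloor-\frac12$. For a nonzero profile $p\ge0$, define

$$\Psi(p)=\int_0^1\psi p\Big/\int_0^1p.$$

This is the offset of its centre of mass from $\frac12$. We have $\int_0^1\psi=0$, and for every nonzero integer $n$,

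$$\int_0^1\psi(s)e^{2\pi ins}ds=\frac1{2\pi in}.\tag{7}$$

**Lemma A.1.** *If $f(s)=\sum_{j=1}^ra_je^{2\pi in_js}$, with integers $n_1<\dots<n_r$ and $r\le m$, then*

$$\Big|\int_0^1\psi|f|^2\Big|\le\frac{\mu_m}{2\pi}\int_0^1|f|^2.$$

*Proof.* Since $H_r$ is a principal submatrix of $H_m$, we have $\mu_r\le\mu_m$. By Equation 7, it suffices to show that $(1/(n_j-n_l))_{j\ne l}$ has norm at most $\mu_r$. This is a case of the monotonicity theorem of Preissmann & Lévêque (2013). We include a proof for completeness.

For distinct reals $y_j$, let $X=(1/(y_j-y_l))_{j\ne l}$ and $\chi(z)=\det(zI-iX)$. Expand the determinant over permutations. The cycles on a given set of at least three points cancel. To see this, fix a point $y$ of the set. Inserting it into an edge $a\to b$ of a cycle on the other points multiplies the product of entries of $X$ by $\frac1{a-y}-\frac1{b-y}$. These factors sum to zero around the cycle.

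Only matchings $\mathcal M$ remain, so with $\omega_{jl}=(y_j-y_l)^{-2}$,

$$\chi(z)=\sum_{\mathcal M}z^{r-2|\mathcal M|}\prod_{\{j,l\}\in\mathcal M}(-\omega_{jl}).$$

Thus $-\partial\chi/\partial\omega_{jl}$ is the characteristic polynomial of $iX$ with rows and columns $j,l$ deleted. It is positive for $z>\|X\|$.

Fix $z>\mu_r$ and move along $y_j(u)=(1-u)j+un_j$, for $u\in[0,1]$. Every $\omega_{jl}$ is nonincreasing, so $\chi(z)$ is nondecreasing as long as $\|X\|<z$. It is positive at $u=0$. If $\|X\|$ reached $z$, then $\chi(z)$ would vanish, because the spectrum of $iX$ is symmetric about zero. Hence $\|X\|<z$ at $u=1$. $\square$

Let $E_m$ be the space of real-valued functions of the form

$$w(s)=\sum_{j=1}^ma_je^{2\pi i(j-\frac{m+1}2)s},$$

with the inner product of $L^2[0,1]$. It has real dimension $m$.

**Lemma A.2.** *The maximum of $|\Psi(w^2)|$ over nonzero $w\in E_m$ is $\mu_m/2\pi$. For $m\ge2$, its maximum subject to $w(0)=0$ is $\mu_m^\circ/2\pi$. Both $\mu_m$ and $\mu_m^\circ$ are nondecreasing and tend to $\pi$.*

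*Proof.* Complexifying a real symmetric form preserves its eigenvalues. By Equation 7, the form $\int_0^1\psi|w|^2$ has matrix $iH_m/2\pi$ in the coefficients $a_j$. The condition $w(0)=0$ reads $\sum_j a_j=0$. This gives both maxima.

Padding coefficient vectors with zeros proves monotonicity. The limits follow because $\sup|\psi|=\frac12$ and real trigonometric polynomials vanishing at $0$ are dense in $L^2[0,1]$. $\square$

### A.3 PROOF OF THEOREM 4.1

After an orthogonal change of coordinates, $Q=\operatorname{diag}(q_1,\dots,q_d)$ with $q_1>0$. Call a real $d\times d$ matrix $J=J_1\oplus0$ *resonant* if $e^{J_1}=\pm I$. Its profile is $p_J(s)=\|Q^{1/2}e^{Js}\|_F^2$.

**Lemma A.3 (Time reversal).** *Let $J$ be resonant and $\lambda,h>0$. Put*

$$A=-\lambda I+J/h,\qquad A^\dagger=\Sigma_AA^\top\Sigma_A^{-1}.$$

*These drifts have the same spectrum, stationary covariance and sampled law, and hence the same $V_h$. Moreover,*

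$$
\frac{V(A)}{V_h}=\frac{e^{\beta h}-1}{\beta h}\cdot\frac{\int_0^1e^{-(\beta+2\lambda)hs}p_J(s)\,ds}{\int_0^1e^{-2\lambda hs}p_J(s)\,ds}.\tag{8}
$$

*The same formula holds for $A^\dagger$, with a profile $p^\dagger$ that converges uniformly to $p_J(1-s)$ as $\lambda h\to0$.*

*Proof.* The matrix $R=e^J$ is symmetric and orthogonal. It commutes with every matrix having the same block structure as $J$. In particular, $e^{Js}e^{J^\top s}$ and $p_J$ are $1$-periodic, and

$$
\Sigma:=\Sigma_A=\frac{\sigma^2}{2\lambda}\cdot\frac{\int_0^1e^{-2\lambda hs}e^{Js}e^{J^\top s}ds}{\int_0^1e^{-2\lambda hs}ds}\tag{9}
$$

commutes with $R$.

The matrix $A^\dagger$ is similar to $A^\top$, and

$$A^\dagger\Sigma+\Sigma A^{\dagger\top}=\Sigma A^\top+A\Sigma=-\sigma^2I.$$

So the spectra and stationary covariances agree. Also, $e^{A^\dagger h}=e^{-\lambda h}R=e^{Ah}=:F$. Both sampled chains start at zero and have transition law $\mathcal N(Fx,\Sigma-F\Sigma F^\top)$.

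For $A$, we have $\rho(t)=\sigma^2e^{-2\lambda t}p_J(t/h)$. Summing Equation 4 over periods gives Equation 8. The same computation applies to $A^\dagger$, with the $1$-periodic profile

$$p^\dagger(s)=\|Q^{1/2}\Sigma e^{J^\top s}\Sigma^{-1}\|_F^2.$$

As $\lambda h\to0$, the matrix $2\lambda\Sigma/\sigma^2$ tends to $\Lambda=\int_0^1e^{Js}e^{J^\top s}ds$. Periodicity gives $e^{Js}\Lambda e^{J^\top s}=\Lambda$. Therefore $\Sigma e^{J^\top s}\Sigma^{-1}\to e^{-Js}$ uniformly, and $p^\dagger(s)\to p_J(-s)=p_J(1-s)$. $\square$

**Lemma A.4 (Realizing a profile).** *Let $2\le m\le d$ and $0\ne w\in E_m$. Suppose that $w(0)=0$ or that $Q$ has rank one. Then $w^2$ is a uniform limit of positive multiples of profiles $p_J$, where each $J$ is resonant and has spectral radius $\pi(m-1)$.*

*Proof.* The operator $K=-d/ds$ on $E_m$ is skew-symmetric, since products of elements of $E_m$ are $1$-periodic. It has spectral radius $\pi(m-1)$, and $e^K=(-1)^{m-1}I$. Let $v\in E_m$ represent evaluation at zero, so that $\langle f,v\rangle=f(0)$. Then

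$$\langle w,e^{Ks}v\rangle=\langle e^{-Ks}w,v\rangle=w(s).$$

Choose a basis $(b_j)$ of $E_m$ with dual basis $(b_i^*)$, and let $J_1$ be the matrix of $K$ in this basis. Then

$$p_J(s)=\sum_{i,j\le m}q_i\langle b_i^*,e^{Ks}b_j\rangle^2+\sum_{i>m}q_i.$$

We let the basis depend on a parameter $L\to\infty$.

If $w(0)=0$, then $w\perp v$. Extend $u_1=w/\|w\|$ and $u_2=v/\|v\|$ to an orthonormal basis $(u_j)$. Take $b_1=u_1/L$, $b_2=Lu_2$, and $b_j=u_j$ otherwise. The $(1,2)$ entry of $e^{J_1s}$ is $L^2w(s)/(\|w\|\|v\|)$, and every other entry is $O(L)$. Hence $L^{-4}p_J$ converges uniformly to a positive multiple of $w^2$.

If $w(0)\ne0$ and $Q$ has rank one, take $b_1=v/w(0)$. Let $b_2,\dots,b_m$ be $1/L$ times a fixed basis of $w^\perp$. Then $b_1^*=w$, so $p_J=q_1w^2/w(0)^2+O(L^{-2})$. $\square$

*Proof of Theorem 4.1.* For the first bound, we may assume $\mu>0$. Lemmas A.2 and A.4 give a resonant $J$ with spectral radius $\pi(m-1)\le\Omega$ and

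$$|\Psi(p_J)|\ge\frac\mu{2\pi}-\frac\varepsilon2.$$

Apply Lemma A.3 with $\lambda=1$. Equation 9 bounds $\Sigma_A$ above and below independently of $h$. Thus $A,A^\dagger\in\mathcal A$ for all $\kappa$ above some $\kappa_0$.

Reflection changes the sign of $\Psi$. Expanding Equation 8 therefore gives

$$
\frac{V(A)}{V_h}=1-\beta h\Psi(p_J)+o(h),\qquad\frac{V(A^\dagger)}{V_h}=1+\beta h\Psi(p_J)+o(h).
$$

Any estimator has the same law under both systems. The triangle inequality in $L^2$ yields

$$
\mathcal E(\hat V)\ge\frac{|V(A)-V(A^\dagger)|}{|V(A)|+|V(A^\dagger)|}=\beta h|\Psi(p_J)|+o(h).
$$

The remainder does not involve $T$, $B$ or $\kappa$, which proves the first bound.

For the second bound, compare $-I$ with $-(1+\delta)I$, where $\delta=(dBh)^{-1/2}\le1$. Both belong to $\mathcal A$ after enlarging $\kappa_0$. Since

$$V(-\lambda I)=-\frac{\sigma^2\operatorname{tr}Q}{\beta(\beta+2\lambda)},$$

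their values are of constant order and differ by at least $c\delta$. By Girsanov's formula and data processing, the Kullback–Leibler divergence between the datasets is at most

$$
\frac{M\delta^2}{2\sigma^2}\int_0^T\mathbb E_{-I}|x(t)|^2dt\le\frac{dMT\delta^2}4=\frac14.
$$

Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) states that the larger of the two MSEs is at least $(1-\sqrt{\mathrm{KL}/2})/8$ times the squared difference in values. Hence $\mathcal E^*\ge c/\sqrt{Bh}$. $\square$

### A.4 PROOF OF THEOREM 4.2

We bound the discretization error first and the estimation error second.

**Lemma A.5 (Discretization error).** *For small $h$, uniformly over $\mathcal A$,*

$$\Big|\frac{V_h}V-1\Big|\le\frac{\mu_m}{2\pi}\beta h+Ch^{1+1/(d^2+2)}.$$

*Proof.* Put $\eta=h^{1/(d^2+2)}$ and assume $\eta\le\frac12$. Let $Y(t)=\sigma e^{-\beta t/2}Q^{1/2}e^{At}$. Uniformly in $s$,

$$\frac{\beta h\,e^{\beta h(s-\lfloor s\rfloor)}}{e^{\beta h}-1}=1+\beta h\psi(s)+O(h^2).$$

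Equation 4 therefore gives

$$
\frac{V_h}V-1=\beta h\,\frac{\int_0^\infty\psi(t/h)\|Y(t)\|_F^2dt}{\int_0^\infty\|Y(t)\|_F^2dt}+O(h^2).\tag{10}
$$

The denominator equals $\beta|V|\ge c$. To bound the numerator, we group the frequencies that nearly alias one another.

*Step 1: grouping frequencies.* Write the eigenvalues of $S$ in Equation 5 as $2\pi i\nu_j/h$, with orthonormal eigenvectors $u_j$. There are at most $\binom d2$ distances $\operatorname{dist}(\nu_j-\nu_l,\mathbb Z)$ with $j<l$. So one of the disjoint intervals $(\eta^{2r+2},\eta^{2r}]$, for $0\le r\le\binom d2$, contains none of them. Let $\Delta=\eta^{2r}\ge\eta^{d(d-1)}$ be its right endpoint.

Declare $j\sim l$ when their distance is at most $\eta^2\Delta$. This is an equivalence relation, because $2\eta^2\Delta\le\Delta$. Choose a representative frequency $\nu_{\mathcal C}$ in each class $\mathcal C$. Distinct representatives are more than $\Delta$ apart modulo $1$. For $j\in\mathcal C$, choose $\nu_j'\in\nu_{\mathcal C}+\mathbb Z$ with $|\nu_j'-\nu_j|\le\eta^2\Delta$.

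Each class contains at most $m$ distinct values $\nu_j'$. The bound $d$ is immediate, so suppose $\Omega<\infty$. Since $S$ is normal, the eigenvalues of $S-aD$, for $0\le a\le1$, stay in the discs of radius $\|D\|$ around those of $S$. By continuity, every connected component of the union of these discs contains an eigenvalue of $A$. Hence $\|S\|\le\Omega/h+2d\|D\|$, and

$$|\nu_j'|\le\frac\Omega{2\pi}+Ch+\eta^2.$$

For small $h$, all the $\nu_j'$ thus lie in an interval of length less than $1+\lfloor\Omega/\pi\rfloor$. Such an interval contains at most $1+\lfloor\Omega/\pi\rfloor$ points that are congruent modulo $1$.

*Step 2: approximation on a window.* Let $n=\lceil1/(\eta\Delta)\rceil$. Then

$$nh\le2\eta,\qquad n\eta^2\Delta\le2\eta,\qquad1/\Delta\le\eta n.$$

Put $\bar A=S-D-\frac\beta2I$ and $S'=\sum_j(2\pi i\nu_j'/h)u_ju_j^*$. Both generate contraction semigroups. For $0\le t\le nh$, Duhamel's formula gives

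$$\|e^{\bar At}-e^{S't}\|\le t\Big(\|D\|+\frac\beta2+\frac{2\pi\eta^2\Delta}h\Big)\le C\eta.$$

Fix $\tau\in\{0,nh,2nh,\dots\}$. For $0\le s\le n$, it follows that

$$Y(\tau+hs)=\sum_{\mathcal C}Y_{\mathcal C}(s)+O(\eta e^{-\beta\tau/2}),$$

where

$$Y_{\mathcal C}(s)=\sigma Q^{1/2}\Sigma^{1/2}\Big(\sum_{j\in\mathcal C}e^{2\pi i\nu_j's}u_ju_j^*\Big)e^{\bar A\tau}\Sigma^{-1/2}.$$

These functions satisfy $\|Y_{\mathcal C}\|_F\le Ce^{-\beta\tau/2}$ and $Y_{\mathcal C}(s+1)=e^{2\pi i\nu_{\mathcal C}}Y_{\mathcal C}(s)$.

*Step 3: applying the Hilbert inequality.* For distinct classes,

$$\Big|\sum_{k=0}^{n-1}e^{2\pi ik(\nu_{\mathcal C}-\nu_{\mathcal C'})}\Big|\le\frac1{2\Delta}\le\eta n.$$

This bounds the cross terms between classes. For either weight $\zeta=1$ or $\zeta=\psi$, we obtain

$$
\int_0^n\zeta(s)\|Y(\tau+hs)\|_F^2ds=n\sum_{\mathcal C}\int_0^1\zeta\|Y_{\mathcal C}\|_F^2+O(\eta ne^{-\beta\tau}).
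$$

Every entry of $e^{-2\pi i\nu_{\mathcal C}s}Y_{\mathcal C}(s)$ has at most $m$ distinct frequencies, all integers. Applying Lemma A.1 entry by entry gives

$$
\Big|\int_\tau^{\tau+nh}\psi(t/h)\|Y\|_F^2dt\Big|\le\frac{\mu_m}{2\pi}\int_\tau^{\tau+nh}\|Y\|_F^2dt+C\eta\,nh\,e^{-\beta\tau}.
$$

Finally, sum over $\tau$, use $\sum_\tau nh\,e^{-\beta\tau}\le C$, and substitute into Equation 10. $\square$

**Lemma A.6 (Estimation error).** *For suitable $T_0$ and $\alpha_0$, if $T\ge T_0$, $h\le1$, and $\alpha,\ell$ are as in Theorem 4.2, then uniformly over $\mathcal A$,*

$$\big(\mathbb E(\hat V_\ell-V)^2\big)^{1/2}\le|V_h-V|+\frac C{\sqrt{Bh}}.$$

*Proof.* Let $F=e^{Ah}$. The value function of the sampled chain is

$$U(x)=V_h-x^\top P_hx,\qquad P_h=h\sum_{k\ge0}\gamma^{kh}(F^k)^\top QF^k.$$

Thus $U=\phi^\top\theta^h$ for some $\theta^h$, and $|\theta^h|\le C$ by Equation 6. Let $\delta=r+\gamma^hU(x')-U(x)$ be its TD error. With a bar denoting the average over all transitions, Equation 2 becomes

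$$
\theta_{\ell+1}-\theta^h=(I-\alpha G)(\theta_\ell-\theta^h)+\alpha\xi,\qquad G=\overline{\phi(\phi-\gamma^h\phi')^\top},\quad\xi=\overline{\phi\delta}.\tag{11}
$$

*Noise.* Write $x'=Fx+z$, where $z\sim\mathcal N(0,\Gamma(h))$ is independent of the past. The Bellman equation gives

$$\delta=-\gamma^h\big(2x^\top F^\top P_hz+z^\top P_hz-\mathbb E\,z^\top P_hz\big).$$

Given the past, this has mean zero and variance at most $Ch(1+|x|^2)$. The summands of $\xi$ are therefore orthogonal in $L^2$. Gaussian moment bounds and $M(N-1)\ge B/2$ give

$$\mathbb E|\xi|^2\le Ch/B.\tag{12}$$

*Stability.* For any real sequence $(f_k)$, the inequality $2f_kf_{k+1}\le f_k^2+f_{k+1}^2$ implies

$$\sum_{k=0}^{N-2}f_k(f_k-\gamma^hf_{k+1})\ge(1-\gamma^h)\sum_{k=0}^{N-2}f_k^2-\tfrac12f_{N-1}^2.$$

Consequently, $u^\top Gu\ge u^\top\bar Zu/(N-1)$, where $\bar Z$ is the average of the independent matrices

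$$Z_i=(1-\gamma^h)\sum_{k=0}^{N-2}\phi_{i,k}\phi_{i,k}^\top-\tfrac12\phi_{i,N-1}\phi_{i,N-1}^\top.$$

The features are linearly independent polynomials. By Equation 6 and compactness, $\mathbb E\phi_{i,k}\phi_{i,k}^\top\succeq cI$ whenever $kh\ge1$, and this matrix is always at most $CI$. At least $(T-3)/h$ indices in the sum satisfy $kh\ge1$, and $1-\gamma^h\ge(1-\gamma)h$. Hence

$$\mathbb EZ_i\succeq\big(c(T-3)-C\big)I,$$

with $c,C$ independent of $T$. Choose $T_0\ge3$ so that $\mathbb EZ_i\succeq2I$ for all $T\ge T_0$.

Now fix such a $T$. Both $\bar Z$ and $G$ are averages of $M$ independent matrices with uniformly bounded second moments. By Chebyshev's inequality, there are a constant $C_1$ and an event of probability at least $1-C/M$ on which $\bar Z\succeq I$ and $\|G\|\le C_1$. On this event,

$$u^\top Gu\ge\frac hT|u|^2,\qquad\|G^{-1}\|\le\frac Th.$$

With $\alpha_0=1/(TC_1^2)$, we also have

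$$\|I-\alpha G\|^2\le1-\frac{2\alpha h}T+\alpha^2C_1^2\le1-\frac{\alpha h}T.$$

*Conclusion.* On the same event, Equation 11 gives

$$\theta_\ell-\theta^h=-(I-\alpha G)^\ell\theta^h+\big(I-(I-\alpha G)^\ell\big)G^{-1}\xi.$$

By the choice of $\ell$, this has norm at most $CB^{-1/2}+2T|\xi|/h$. By Equation 12, that bound has $L^2$ norm at most $C/\sqrt{Bh}$.

Clipping cannot increase the distance to $V$, because the clipping interval contains $V$. Outside the event, clipping limits the contribution to the MSE to $C/M=CT/(Bh)$. $\square$

Theorem 4.2 follows from Lemmas A.5 and A.6 after dividing by $|V|\ge c$.

### A.5 PROOFS OF COROLLARIES 4.3 AND 4.4 AND PROPOSITION 4.5

*Proof of Corollary 4.3.* Divide the bounds of Theorems 4.1 and 4.2 by $\beta h$ and take limits. $\square$

*Proof of Corollary 4.4.* Under either hypothesis, $\mu\ge\sqrt3/2$. Taking $\varepsilon=\mu/4\pi$, the two theorems give the stated order for small $h$.

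For $h>h_0$, put $h'=h/\lceil h/h_0\rceil\in(h_0/2,h_0]$. The pair constructed for $h'$ also has identical laws on the coarser grid. Its relative separation is at least $ch_0$. Thus the MSE is at least $c\min(h,h_0)^2$ for every $h$. Balancing $h^2$ against $1/(Bh)$ completes the proof, since rounding $N$ and $M$ affects only constants. $\square$

*Proof of Proposition 4.5.* By Equation 4, the ratio of $V$ to $\frac{e^{\beta h}-1}{\beta h}V_h$ lies in $[\gamma^h,1]$. The sampled law determines $V_h$, which proves the upper bound.

For sharpness, keep $h$ fixed and let $\lambda\to0$ in Lemma A.3. Then

$$
\frac{V(A)}{V(A^\dagger)}\longrightarrow\frac{\int_0^1e^{-\beta hs}p_J(s)\,ds}{\int_0^1e^{-\beta h(1-s)}p_J(s)\,ds}.
$$

In sufficiently high dimension, Lemma A.4 with $Q=I$ lets a multiple of $p_J$ approximate $w^2$, for any nonzero real trigonometric polynomial $w$ with $w(0)=0$. Let $w$ approximate the indicator of $[0,a]$ in $L^2$, and then let $a\to0$. The ratio approaches $e^{\beta h}=\gamma^{-h}$. $\square$

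### A.6 PROOF OF PROPOSITION 4.6

Use the system in Equation 3, which lies in $\mathcal A$ for a fixed $\kappa$ by Equation 9. The tied features span the functions $f_P(x)=x^\top Px+\sigma^2\operatorname{tr}P/\beta$, with $P$ symmetric. For a stationary transition $(x,x')$, the fixed point solves

$$
\mathbb E\Big[\Big(xx^\top+\frac{\sigma^2}\beta I\Big)\big(-hx^\top Qx+\gamma^hf_P(x')-f_P(x)\big)\Big]=0.\tag{13}
$$

Stationarity gives

$$\mathbb E\big[f_P(x)(f_P(x)-\gamma^hf_P(x'))\big]\ge(1-\gamma^h)\,\mathbb Ef_P(x)^2.$$

Hence the solution exists and is unique. Pairing Equation 13 with $P$ shows that it stays bounded as $h\to0$. Let $P$ now denote any limit point, and define

$$
X=Q+(\beta+2)P,\qquad a=\operatorname{tr}\big(P(2\Sigma_0-\sigma^2I)\big),\qquad b=\operatorname{tr}(X\Sigma_0).
$$

Since $e^{A_hh}=-e^{-h}I$, the conditional mean TD error divided by $h$ tends to $a-x^\top Xx$. The Gaussian fourth-moment formula turns the limit of Equation 13 into

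$$(a-b)\Big(\Sigma_0+\frac{\sigma^2}\beta I\Big)=2\Sigma_0X\Sigma_0.\tag{14}$$

Multiply by $\Sigma_0^{-1}$ and take traces. Since $\sigma^2\operatorname{tr}\Sigma_0^{-1}=4$, this gives $b=(a-b)(\beta+2)/\beta$.

By Equation 4,

$$V(A_h)\to V_0:=-\frac{2\operatorname{tr}(Q\Sigma_0)}{\beta(\beta+2)}.$$

Therefore

$$\beta\big(f_P(0)-V_0\big)=\frac{2b}{\beta+2}-a=-2(a-b).$$

Suppose that $a=b$. Equation 14 then forces $X=0$, so $a=b=0$ and $P=-Q/(\beta+2)$. But this $P$ gives $a=-\sigma^2/(2(\beta+2))\ne0$, a contradiction. Every limit point therefore has nonzero error. Since the fixed points are bounded, the error stays bounded away from zero as $h\to0$. $\square$
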